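# Necessary and Sufficient Pruning Conditions with Few Binary Variables for Gas Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the discrete decisions of a gas network design problem leaves a non-convex feasibility problem, the active transmission problem. Humpola gave a sufficient condition for its infeasibility in terms of a mixed-integer linear program (MILP) with binary variables on every arc. We give a condition that is also necessary. Consider a connected network with rational data, Weymouth's law, positive pressure bounds and $m$ compressors or control valves. For each tolerance $\varepsilon$ we construct an MILP of polynomial size that contains all solutions and only $\varepsilon$-approximate ones. The problem is therefore infeasible if and only if this MILP is infeasible for some $\varepsilon>0$. The MILP has at most $\frac{m+1}{2}\log_2(1/\varepsilon)+(m+1)\log_2(24\kappa(m+1))$ binary variables, where $\kappa$ is a scaling ratio of the data. The number of pipes does not enter. The leading term is optimal among mixed-integer convex relaxations of strictly feasible instances whose frictionless arcs form a forest. Under the strong exponential time hypothesis, the resulting running-time exponent of $1/2$ per active element is optimal among all algorithms. The exact problem is $\exists\mathbb R$-complete.

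**Keywords:** Network Design; Mixed-Integer Nonlinear Programming; Infeasibility Detection; Computational Complexity.

## 1 Introduction

Extending a gas network is expensive, so operators look for the cheapest set of new elements that makes a given transport possible. A branch-and-bound search for this set must discard many candidate networks. To discard one, it has to prove that no setting of the compressors and control valves is feasible. This is the *active transmission problem*. A typical instance has many pipes and comparatively few controllable elements.

Humpola [12, Theorem 1] compares a hypothetical solution with one trial solution and collects the signs of the differences in an MILP. If that MILP is infeasible or has optimal value zero, the active transmission problem is infeasible. The journal version is by Humpola and Serrano [13]. These conditions are only sufficient. Borraz-Sánchez et al. [5] obtain bounds from a mixed-integer conic relaxation. For passive networks there are exact mixed-integer convex formulations by Tasseff et al. [20], cuts by Börner et al. [4], and robust infeasibility certificates by Aßmann et al. [2]. Li, Dey and Sahinidis [15] allow active elements and leave feasibility to a non-convex subproblem. Groß et al. [9] separate easy from NP-hard potential-based flow problems.

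The closest methods that detect every infeasible instance are piecewise linear relaxations of increasing accuracy, as in Geißler et al. [7]. In the compact form of Beach, Hildebrand and Huchette [3], accuracy $\varepsilon$ costs about $\frac12\log_2(1/\varepsilon)$ binary variables *for each nonlinear equation*. Vavasis [22] obtains the same square-root dependence for each negative eigenvalue of a quadratic program. Ríos-Mercado et al. [19] observed that pipe flows are determined by compressor flows, which reduces the number of variables of the nonlinear model.

We prove that the number of nonlinear equations can be replaced by $m+1$, where $m$ is the number of active elements, while the MILP keeps polynomial size. This holds on every connected network with rational data, Weymouth's law and positive pressure bounds, and for arbitrary polyhedral operating ranges. The two test networks of [12] have 39 and 141 pipes before extension, whereas $m+1$ equals 7 and 30. The main step is a quantitative version of the sign comparison whose constants do not depend on the topology or the pipe resistances. We also prove matching lower bounds. The results are theoretical, and we report no computations.

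Section 2 states the model. Section 3 defines the new MILP and proves the main theorem. Section 4 compares it with the test of [12]. Section 5 extends it to inner nodes of the branch-and-bound tree and proves the lower bounds. Section 6 concludes.

## 2 Topology Optimization of Gas Networks

We use the model of [12]. The network is a directed graph $(V,A)$. A node $v$ has a supply $d_v$, a pressure $p_v$ and a potential $\pi_v$. An arc $a=(v,w)$ has a flow $q_a$, a control $y_a$ and constants $\alpha_a\ge0$, $\beta_a$ and $\gamma_a>0$. With $\phi(t)=t|t|$, the **active transmission problem** asks for $(q,\pi,p,y)$ such that

$$\alpha_a\phi(q_a)-\beta_ay_a=\pi_v-\gamma_a\pi_w\qquad\forall a=(v,w)\in A,\tag{2.1a}$$

$$\phi(p_v)=\pi_v\qquad\forall v\in V,\tag{2.1b}$$

$$\sum_{a\in\delta^+(v)}q_a-\sum_{a\in\delta^-(v)}q_a=d_v\qquad\forall v\in V,\tag{2.1c}$$

$$A_a(q_a,p_v,p_w)^T\le b_a\qquad\forall a=(v,w)\in A,\tag{2.1d}$$

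$$\underline\pi\le\pi\le\bar\pi,\qquad\underline q\le q\le\bar q,\qquad\underline y\le y\le\bar y.\tag{2.1e}$$

System (2.1d) is the *operating range* of $a$ and may have no rows. If the flow of an arc is fixed to zero, we set $\alpha_a=0$, which does not change the problem.

An arc is **active** if $\beta_a\ne0$ and $\underline y_a<\bar y_a$, and **passive** otherwise. The number of active arcs is $m$. A passive arc with $\alpha_a=0$, such as an open valve, is **short**. In our constructions $\gamma_a=1$ throughout, a *pipe* has $\alpha_a>0$ and $\beta_a=y_a=0$, and a *compressor* has $\alpha_a=0$ and $\beta_a=1$.

**Standing assumptions.** The graph is connected, all data are rational and finite, and $\underline\pi_v>0$ for all $v$. As in [12], the height factors are consistent around cycles. This means that there are rational $g_v>0$ with $g_w=g_v\gamma_a$ for every arc $a=(v,w)$. They can be computed along a spanning tree. Remark 2 treats other exponents in (2.1a) and non-positive potential bounds.

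### 2.1 An MINLP Model

Let $A_X$ consist of the existing and the candidate arcs, with costs $C_a$. Let $\mathcal X\subseteq\{0,1\}^{A_X}$ be given by linear inequalities. The **topology optimization problem** is

$$\min\Big\{\sum_{a\in A_X}C_ax_a\ :\ x\in\mathcal X,\ \text{(2.1) is feasible for }A=\{a:x_a=1\}\Big\}.\tag{2.2}$$

## 3 Necessary and Sufficient Pruning Conditions

We first consider a node of the branch-and-bound tree at which $x$ is fixed. Put $\pi'_v=g_v\pi_v$ and $E=V\cup\{a\in A:\alpha_a>0\}$. After multiplication by $g_v$, the nonlinear equations of (2.1) read

$$c_e\phi(u_e)=h_e\qquad\forall e\in E,\tag{3.1}$$

with the following notation.

| $e$ | $u_e$ | $c_e$ | $h_e$ |
|---|---|---|---|
| node $v$ | $p_v$ | $g_v$ | $\pi'_v$ |
| arc $a=(v,w)$ | $q_a$ | $g_v\alpha_a$ | $\pi'_v-\pi'_w+g_v\beta_ay_a$ |

We call the remaining constraints, including (2.1a) for $\alpha_a=0$, the *linear constraints*. Let $L_e$ and $U_e$ be the smallest and largest values of $|u_e|$ that the bounds permit. For a node these are $\sqrt{\underline\pi_v}$ and $\sqrt{\bar\pi_v}$.

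**Definition 1.** An **$\varepsilon$-solution** is a vector $(q,\pi,p,y)$ that satisfies all linear constraints exactly and satisfies

$$|c_e\phi(u_e)-h_e|\le\varepsilon\,c_eU_e^2\qquad\forall e\in E.$$

Thus each equation is met up to a fraction $\varepsilon$ of its own scale. We will use two elementary inequalities:

$$|\phi(t)-\phi(\tilde t)|\ge\tfrac12(|t|+|\tilde t|)\,|t-\tilde t|\ge\tfrac12|t-\tilde t|^2,\tag{3.2}$$

$$\big|\phi(t)-\big(2|\tilde t|\,t-\phi(\tilde t)\big)\big|\le(t-\tilde t)^2.\tag{3.3}$$

The first follows by distinguishing equal and opposite signs. The second bounds the error of the tangent at $\tilde t$ and holds because $\phi'(t)=2|t|$ is 2-Lipschitz.

### 3.1 Definition of the Pruning MILP

Let $\Pi=\max_vg_v\bar\pi_v$. Let $Q$ be the largest absolute value of a flow bound, or $Q=1$ if there is no nonzero flow bound. With $1/0=\infty$, define

$$\sigma_e=\begin{cases}Q&e\text{ an active arc},\\ \min\{Q,\ 2\Pi/(c_eL_e)\}&e\text{ a passive arc},\\ 2\Pi/(c_eL_e)&e\text{ a node},\end{cases}\qquad\qquad\kappa=\max_{e\in E}\frac{\sigma_e}{U_e}.$$

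For example, suppose that $\gamma\equiv1$, that all nodes have the pressure range $[\underline p,\bar p]$, and that all arcs have the same capacity $\max\{|\underline q_a|,|\bar q_a|\}$. Then $\kappa=2\bar p/\underline p$, whatever the size of the network and its resistances.

Fix a root $r\in V$ and put $D=m+1$. Our trial solutions depend on a vector $\theta\in\mathbb R^D$, indexed by $r$ and the active arcs.

**Definition 2.** For $a=(v,w)$ let

$$f_a(t)=\begin{cases}\Pi\,(t/Q-\theta_a)&a\text{ active},\\ g_v\big(\alpha_a\phi(t)-\beta_a\underline y_a\big)&a\text{ passive}.\end{cases}$$

A **$\theta$-state** is a vector $(q,\pi,p)$ that satisfies (2.1b), (2.1c),

$$\pi'_r=\Pi\theta_r,\qquad\text{and}\qquad\pi'_v-\pi'_w=f_a(q_a)\quad\forall a=(v,w)\in A.$$

No bounds are imposed. Each active element has been replaced by a linear resistor with an adjustable source. The coordinate $\theta_a$ is the sum of the scaled flow and the scaled potential increase, as in Minty's parametrization of monotone relations [17]. Every solution of (2.1) is a $\theta$-state for

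$$\theta_r=\frac{\pi'_r}{\Pi},\qquad\theta_a=\frac{q_a}{Q}-\frac{\pi'_v-\pi'_w}{\Pi},\tag{3.4}$$

and this $\theta$ lies in $[-2,2]^D$.

Let $\varepsilon\in(0,1]$ be rational. Let $\ell$ be the least integer, and $\rho_e$ the integer power of two, such that

$$2^\ell\ge\frac{12\kappa D}{\sqrt\varepsilon},\qquad\frac{\varepsilon U_e^2}{8}<\rho_e^2\le\frac{\varepsilon U_e^2}{2}.\tag{3.5}$$

Both can be computed exactly, since $\kappa^2$ and $U_e^2$ are rational. Divide $[-2,2]^D$ into $2^{D\ell}$ equal cubes, indexed in binary by $z\in\{0,1\}^{D\ell}$, with centers $\theta(z)$.

If the linear constraints are solvable, Lemma 2 below provides a $\theta(z)$-state and a deterministic polynomial-time algorithm that approximates it. Let $\tilde u_e(z)$ be the dyadic number that this algorithm returns for $u_e$, with error at most $\rho_e/2$. If the linear constraints are unsolvable, put $\tilde u_e(z)=0$.

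**Definition 3.** The **pruning MILP** with tolerance $\varepsilon$ asks for $z\in\{0,1\}^{D\ell}$ and $(q,\pi,p,y)$ such that

$$(q,\pi,p,y)\text{ satisfies the linear constraints},\tag{3.6a}$$

$$|u_e-\tilde u_e(z)|\le\rho_e\qquad\forall e\in E,\tag{3.6b}$$

$$\big|h_e-c_e\big(2|\tilde u_e(z)|\,u_e-\phi(\tilde u_e(z))\big)\big|\le c_e\rho_e^2\qquad\forall e\in E.\tag{3.6c}$$

For fixed $z$ this is a linear program in the original variables. Its coefficients depend on $z$, so the name MILP needs justification.

**Remark 1.** System (3.6) can be written in polynomial time as an MILP whose only integer variables are $z$. We use the standard simulation of circuits by linear inequalities, cf. Valiant [21].

The binary digits of the positive and negative parts of $\tilde u_e(z)$ and $\phi(\tilde u_e(z))$ are computable from $z$ in polynomial time. They are therefore the outputs of a circuit of NAND gates that can be built in polynomial time. For a gate with inputs $\zeta_1,\zeta_2$, introduce a *continuous* variable $\zeta\in[0,1]$ with

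$$\zeta\ge1-\zeta_1,\qquad\zeta\ge1-\zeta_2,\qquad\zeta\le2-\zeta_1-\zeta_2.$$

If $z$ is binary, induction along the circuit shows that each $\zeta$ equals the value of its gate. The numbers $\tilde u_e(z)$, $|\tilde u_e(z)|$ and $\phi(\tilde u_e(z))$ are linear in the output digits.

It remains to express the products $t=\zeta u_e$. By (3.6b) we have $|u_e|\le B$ for a number $B$ of polynomial encoding length. The inequalities $|t|\le B\zeta$ and $|u_e-t|\le B(1-\zeta)$ then describe the product exactly.

### 3.2 Characterizing Infeasibility by the Pruning MILP

**Theorem 1.** *Consider an active transmission problem (2.1) with $m$ active arcs that satisfies the standing assumptions. Let $\varepsilon\in(0,1]$ be rational.*

1. *Every solution of (2.1) satisfies (3.6) for some $z$.*
2. *Every vector $(q,\pi,p,y)$ that satisfies (3.6) for some $z$ is an $\varepsilon$-solution.*
3. *Problem (2.1) is infeasible if and only if the pruning MILP is infeasible for some tolerance. In that case it is infeasible for all sufficiently small tolerances.*
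4. *The pruning MILP can be built in time polynomial in the encoding length of the instance and of $\varepsilon$. Its only integer variables are at most*
$$\frac{m+1}{2}\log_2\frac1\varepsilon+(m+1)\log_2\big(24\kappa(m+1)\big)$$
*binary variables. In particular, it can be decided by solving at most $\big(24\kappa(m+1)/\sqrt\varepsilon\big)^{m+1}$ linear programs.*

*Proof.* Let $(q,\pi,p,y)$ solve (2.1), and define $\theta$ by (3.4). Choose a cube that contains $\theta$, with index $z$. By (3.5),

$$\|\theta-\theta(z)\|_1\le D\,2^{1-\ell}\le\frac{\sqrt\varepsilon}{6\kappa}.$$

Let $\hat u_e$ be the value of $u_e$ in the $\theta(z)$-state. Lemma 1, proved below, gives

$$|u_e-\hat u_e|\le\sigma_e\frac{\sqrt\varepsilon}{6\kappa}\le\frac{\sqrt\varepsilon\,U_e}{6}<\frac{\rho_e}{2}.$$

Since $|\hat u_e-\tilde u_e(z)|\le\rho_e/2$, constraint (3.6b) holds. Constraint (3.6c) follows from (3.1), (3.3) and (3.6b). This proves part 1.

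Conversely, (3.6b), (3.6c) and (3.3) imply

$$|c_e\phi(u_e)-h_e|\le2c_e\rho_e^2\le\varepsilon c_eU_e^2.$$

This proves part 2.

The sets of $\varepsilon$-solutions are compact and nested, and their intersection is the solution set of (2.1). If the intersection is empty, they are empty for all small $\varepsilon$. Together with parts 1 and 2, this proves part 3.

Part 4 follows from Remark 1 and $2^\ell<24\kappa D/\sqrt\varepsilon$. ∎

We now prove the two lemmas. The first shows that a change of $\theta$ is not amplified anywhere in the network. It is related to the no-gain property of resistor networks and to the ripple theorem of Granot and Veinott [8]. In our coordinates one cut argument controls both flows and potentials.

**Lemma 1.** *Let $(q,\pi,p)$ be a $\theta$-state, let $(\hat q,\hat\pi,\hat p)$ be a $\hat\theta$-state, and put $\omega=\theta-\hat\theta$, $\Delta=q-\hat q$ and $s=\pi'-\hat\pi'$. Then for all nodes $v,w$ and all arcs $a$ that are not short,*

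$$|s_v|\le\Pi\|\omega\|_1,\qquad|s_v-s_w|\le\Pi\|\omega\|_1,\qquad|\Delta_a|\le Q\|\omega\|_1.\tag{3.7}$$

*If the first state satisfies the flow and potential bounds, then $|u_e-\hat u_e|\le\sigma_e\|\omega\|_1$ for all $e\in E$.*

*Proof.* Let $W=\sum_{a\text{ active}}|\omega_a|$. Definition 2 gives the following for an arc $a=(v,w)$.

- If $a$ is short, then $s_v=s_w$.
- If $a$ is passive and not short, then $\Delta_a$ has the sign of $s_v-s_w$.
- If $a$ is active, then $\Delta_a=Q\big((s_v-s_w)/\Pi+\omega_a\big)$.

For an arc with $s_v\ne s_w$, put $\Delta_a^\downarrow=\operatorname{sgn}(s_v-s_w)\,\Delta_a$. Then

$$\Delta_a^\downarrow>0\quad(a\text{ passive}),\qquad\Delta_a^\downarrow\ge Q\Big(\frac{|s_v-s_w|}{\Pi}-|\omega_a|\Big)\quad(a\text{ active}).\tag{3.8}$$

For $\tau\in[\min s,\max s)$, let $K_\tau$ be the set of arcs with exactly one end in $\{v:s_v>\tau\}$. It is nonempty because the graph is connected. Since $\Delta$ is a circulation,

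$$\sum_{a\in K_\tau}\Delta_a^\downarrow=0.\tag{3.9}$$

*Potentials.* By (3.9), some arc $a=(v,w)\in K_\tau$ has $\Delta_a^\downarrow\le0$. By (3.8) it is active and satisfies $|s_v-s_w|\le\Pi|\omega_a|$. Moreover, $\tau$ lies between $s_v$ and $s_w$. The intervals spanned by such arcs therefore cover $[\min s,\max s)$, so $\max s-\min s\le\Pi W$. As $s_r=\Pi\omega_r$, the first two bounds in (3.7) follow.

*Flows.* Let $a=(v,w)$ be an arc that is not short. If $s_v=s_w$, then $\Delta_a$ equals $0$ or $Q\omega_a$. Otherwise $a$ belongs to some $K_\tau$. By (3.8), the negative terms of (3.9) sum to at least $-QW$. Hence every term has absolute value at most $QW$. This proves (3.7).

For the last claim, let $e\in E$ be a node or a passive arc. Since $|u_e|\ge L_e$, inequalities (3.2) and (3.7) give

$$\tfrac12c_eL_e|u_e-\hat u_e|\le c_e|\phi(u_e)-\phi(\hat u_e)|\le\Pi\|\omega\|_1.$$

Together with the flow bound in (3.7), this covers all cases in the definition of $\sigma_e$. ∎

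The second lemma uses the convex flow problem of Collins et al. [6] and the following theorem of Hochbaum and Shanthikumar [10]. Consider a separable convex function whose terms can be evaluated in polynomial time, on a nonempty rational polytope with a totally unimodular constraint matrix. Then a point within distance $\eta$ of a minimizer, in the maximum norm, can be found in time polynomial in the input length and $\log(1/\eta)$.

**Lemma 2.** *Suppose that the linear constraints are solvable. Then a $\theta$-state exists for every $\theta\in\mathbb R^D$. For rational $\theta$, a dyadic vector within distance $\eta$ of such a state can be computed in time polynomial in the encoding length of the instance and $\theta$, and in $\log(1/\eta)$.*

*Proof.* By assumption $\sum_vd_v=0$, and the equations of the short arcs are consistent. Choose a maximal forest $T$ of short arcs. The equations of the other short arcs follow from those of $T$, so we give these arcs zero flow and delete them. The graph stays connected. Consider

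$$\min\Big\{\sum_a\int_0^{q_a}f_a(t)\,dt\ :\ q\text{ satisfies (2.1c)}\Big\}.$$

By (2.1c), the flows on $T$ are affine functions of the other flows. The terms for arcs of $T$ are linear. All other terms are strictly convex and grow superlinearly. Hence there is a unique minimizer $q$. Its Lagrange multipliers $\pi'$ satisfy $\pi'_v-\pi'_w=f_a(q_a)$. Shift them so that $\pi'_r=\Pi\theta_r$, and put $p_v=\phi^{-1}(\pi_v)$. This is a $\theta$-state.

Next we bound $q$. Choose $\Lambda>0$ of polynomial encoding length such that

$$|f_a(t)-f_a(0)|>\sum_{a'}|f_{a'}(0)|\qquad\text{for all }a\notin T\text{ and }|t|\ge\Lambda.$$

Every cycle contains an arc outside $T$. If all arcs of a cycle carried flow at least $\Lambda$ in the direction of traversal, the potential drops around it would have a positive sum, which is impossible. Decompose $q$, without cancellation, into path flows of total value at most $\|d\|_1$ and at most $|A|$ cycle flows. This gives $\|q\|_\infty\le\|d\|_1+|A|\Lambda$.

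Add these bounds to the convex problem. Its constraint matrix is totally unimodular, and its objective terms are piecewise polynomials with rational coefficients. So [10] approximates $q$ to any polynomial number of digits in polynomial time. We recover $\pi'$ by summing the $f_a(q_a)$, with the appropriate signs, along a spanning tree. On the bounded range, the $f_a$ have Lipschitz constants of polynomial encoding length. Finally, by (3.2), an error $\eta^2/8$ in $\pi_v$ causes an error of at most $\eta/2$ in $p_v$. Rounding completes the proof. ∎

**Remark 2.** The model of [12] also admits laws $q_a|q_a|^{k_a}$ and potential bounds of either sign. For $k_a\ge0$, parts 1–3 of Theorem 1 remain true in this generality for a disjunction of $O(\varepsilon^{-(m+1)})$ linear programs with real coefficients. The constant depends on the instance, and the tolerance for arc $a$ is now $\varepsilon c_aU_a^{k_a+1}$.

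Indeed, (3.7) and the existence of states hold with the same proofs. Choose $\Pi>0$ with $\Pi\ge2|\pi'_v|$ for all admissible potentials, and treat equations with $U_e=0$ as linear. Use cubes of side at most $\delta\varepsilon$ and exact states as reference points. For small $\delta$, independent of $\varepsilon$, (3.2) and (3.7) show that the rows (3.6b) and (3.6c) for nodes stay valid. For an arc, use instead

$$|q_a-\tilde q_a|\le QD\delta\varepsilon,\qquad\big|h_a-c_a\tilde q_a|\tilde q_a|^{k_a}\big|\le\tfrac12\varepsilon c_aU_a^{k_a+1}.$$

The law is locally Lipschitz. So for small $\delta$ these rows are valid and imply the required tolerance.

## 4 Interpretation of the Pruning MILP

The test of [12] uses one trial solution and branches on the sign of the flow change on every arc. In (3.6) the binary variables select the trial solution, after which no arc needs a decision of its own. We show that the earlier test can fail whatever trial solution is chosen, and that it is hard to evaluate even with one compressor.

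We need [12, (3.8)] only for networks of pipes and compressors without operating ranges. Let $(\tilde q,\tilde\pi,\tilde p,\tilde y)$ satisfy (2.1a)–(2.1c) and the bounds on $q$ and $y$. The variables $s$ of that MILP can then be set to zero. It has a point of positive objective value, and so fails to prune, exactly if there are a flow $q$ satisfying (2.1c) and the flow bounds and a vector $x\in\mathbb R^V$ with these properties:

- **(S1)** $x_v\le0$ if $\tilde\pi_v\ge\bar\pi_v$, and $x_v\ge0$ if $\tilde\pi_v\le\underline\pi_v$. The inequality for $x_v$ is strict if the bound is violated.
- **(S2)** On every pipe $a=(v,w)$ with $x_v\ne x_w$, the number $q_a-\tilde q_a$ is nonzero and has the sign of $x_v-x_w$.
- **(S3)** On every compressor $a=(v,w)$, we have $x_w\le x_v$ if $\tilde y_a=\bar y_a$, and $x_w\ge x_v$ if $\tilde y_a=\underline y_a$.

**Example 1.** Take pipes $(1,2),(2,4),(1,3),(3,4)$ with $\alpha_a=1$, and a compressor $(4,1)$ with $y\in[2,8]$. Let $d=0$ and let all flows range over $[0,5]$. All potentials range over $[1,20]$, except that $\bar\pi_2=10$ and $\underline\pi_3=11$.

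In an $\varepsilon$-solution, both $\pi_2$ and $\pi_3$ lie within $25\varepsilon$ of $(\pi_1+\pi_4)/2$. So the pruning MILP is infeasible for every $\varepsilon<1/50$.

Now take any trial solution that satisfies (2.1a)–(2.1c) with $\tilde y\in[2,8]$. This includes every point that the algorithm of [12] can supply. Its pipe flows equal $\sqrt{\tilde y/2}\in[1,2]$. For some $\lambda$, its potentials are $\tilde\pi_2=\tilde\pi_3=\lambda$, $\tilde\pi_1=\lambda+\tilde y/2$ and $\tilde\pi_4=\lambda-\tilde y/2$.

- If $\lambda>11$, take $q=\tilde q$ and $x\equiv-1$.
- If $\lambda<10$, take $q=\tilde q$ and $x\equiv1$.
- Otherwise let $\chi=1$ if $\tilde y<8$ and $\chi=-1$ if $\tilde y=8$. Add $\chi/4$ to each pipe flow and $\chi/2$ to the compressor flow, and take $x=(\chi,-1,1,-\chi)$.

In each case (S1)–(S3) hold. Hence none of these trial solutions lets [12, Theorem 1] detect the infeasibility.

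**Proposition 1.** *Deciding whether the MILP [12, (3.8)] has a point of positive objective value is NP-hard, even for $m=1$ and $\kappa\le8$.*

*Proof.* The following problem is NP-complete [11]. Given a connected graph $H$ and disjoint nonempty node sets $Z_1,Z_2$, are there disjoint connected node sets $V_1\supseteq Z_1$ and $V_2\supseteq Z_2$? If such sets exist, they can be extended to a partition of the nodes into two connected sets.

Pick $v_i\in Z_i$. By subdividing an edge, we may assume that $v_1$ and $v_2$ are not adjacent. Turn the edges of $H$ into pipes with $\alpha_a=1$ and flow range $[-1,1]$. Add a compressor $(v_1,v_2)$ whose flow and control range over $[0,1]$. Let $d=0$. The potential ranges are $[1,2]$ on $Z_1$, $[4,5]$ on $Z_2$ and $[1,5]$ elsewhere, so $\kappa\le10/\sqrt2<8$. The trial solution is $\tilde q=0$, $\tilde y=0$, $\tilde\pi\equiv3$.

Suppose that a partition $V_1,V_2$ exists. Put $x=-1$ on $V_1$ and $x=1$ on $V_2$. For each edge between the two parts, send a small flow through the compressor, inside $V_2$ to that edge, across it, and inside $V_1$ back to $v_1$. Then (S1)–(S3) hold.

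Conversely, suppose that (S1)–(S3) hold. By (S2), each component of the subgraph of $H$ induced by $\{x>0\}$ has positive net outflow through pipes. It must therefore contain an end of the compressor, and by (S1) that end is $v_2$. So $\{x>0\}\supseteq Z_2$ is connected. In the same way $\{x<0\}\supseteq Z_1$ is connected. ∎

For $m=1$, Theorem 1 needs only $O(\kappa^2/\varepsilon)$ linear programs. Every infeasible instance, and so every instance pruned by the earlier test, is pruned by (3.6) for small $\varepsilon$. We do not claim this for one tolerance fixed in advance.

## 5 Integration and Complexity Results

### 5.1 Integration

The conditions of [12] apply once all discrete variables are fixed. The pruning MILP applies at every node of the tree, because branching only adds inequalities to $\mathcal X$.

**Corollary 1.** *Let $(V,A_X)$ satisfy the standing assumptions, with $m$ active arcs and scaling ratio $\kappa$. Suppose that every design in $\mathcal X$ has at most $n_0$ connected components, and put $D=m+n_0$. For rational $\varepsilon\in(0,1]$ one can build in polynomial time an MILP relaxation of (2.2) whose integer variables are $x$ and at most $D\log_2(24\kappa D/\sqrt\varepsilon)$ further binary variables. Every design that it admits has an $\varepsilon$-solution. For all sufficiently small $\varepsilon$, it admits exactly the feasible designs.*

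*Proof.* Given $x$, apply Section 3 to each component with its own root. Use the values $g,Q,\Pi,\kappa$ of the extended network, and take $\ell$ from (3.5) with the present $D$. At most $D$ coordinates are needed in total.

The reference values are computable from $(x,z)$ in polynomial time, so Remark 1 applies with $x$ as an additional input of the circuit. Impose the constraints of arc $a$ if $x_a=1$, and impose $q_a=0$ otherwise. All variables are bounded, so these implications are linear inequalities in $x_a$ and the other variables. The claims follow from Theorem 1 and the finiteness of $\mathcal X$. ∎

### 5.2 Complexity Results

We first show that the leading term in Theorem 1 is exact, instance by instance. An *$\varepsilon$-relaxation with $n$ integer variables* is a convex set in the variables $(q,\pi,p,y)$ and auxiliary variables, $n$ of which must be integral. The projection of its mixed-integer points must contain all solutions and consist of $\varepsilon$-solutions. Its size is unrestricted. We use the midpoint argument of Lubin, Zadik and Vielma [16].

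**Proposition 2.** *Suppose that the arcs with $\alpha_a=0$ form a forest. Suppose also that (2.1) has a solution at which all inequalities are strict, apart from the control bounds of passive arcs. Then every $\varepsilon$-relaxation has at least $\frac{m+1}{2}\log_2(1/\varepsilon)-O(1)$ integer variables, where the constant depends on the instance.*

*Proof.* By (2.1c), the flows on the forest are affine functions of the other flows. Lemmas 1 and 2 then show that the $\theta$-state is unique and continuous in $\theta$. On active arcs, solve (2.1a) for $y_a$. On passive arcs, keep $y_a$ fixed. By strictness, all $\theta$ in some open cube $\Theta$ yield solutions of (2.1). After shrinking $\Theta$ once for each arc, no $u_e$ takes both signs on $\Theta$.

Take the solutions for two points $\theta,\hat\theta\in\Theta$ and lift them to the relaxation. If their integer parts agree modulo 2, their midpoint is an $\varepsilon$-solution. Its residual in equation $e$ has absolute value $c_e(u_e-\hat u_e)^2/4$. Hence $|u_e-\hat u_e|\le2\sqrt\varepsilon\,U_e$ for all $e$.

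By (3.4), $\theta$ is a Lipschitz function of $(u_e)_{e\in E}$ on the solution set. Thus $\|\theta-\hat\theta\|_\infty\le K\sqrt\varepsilon$ for a constant $K>0$. A grid of spacing $2K\sqrt\varepsilon$ in $\Theta$ has $\Omega(\varepsilon^{-(m+1)/2})$ points, and their lifts lie in distinct parity classes. Therefore $2^n=\Omega(\varepsilon^{-(m+1)/2})$. ∎

An infeasibility test need not be a relaxation, and the test of [12] is not one. The next bound covers all algorithms. The *strong exponential time hypothesis* (SETH) [14] states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. Splitting the variables into groups is a standard device, see [18]. The work lies in testing all clauses with pipes alone.

**Theorem 2.** *Assume SETH. For all $\eta\in(0,1)$ and $C\ge1$ there is an $m$ with the following property. No algorithm distinguishes feasible instances of (2.1) with $m$ active arcs from those without an $\varepsilon$-solution in time*

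$$O\big(S^C\,\varepsilon^{-(1-\eta)m/2}\big),$$

*where $S$ is the input length. This holds even for networks of pipes and compressors with $\gamma\equiv1$, $\kappa\le15$ and no operating ranges.*

*Proof.* Choose $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\eta/3)n})$, and fix $m\ge2Ck/\eta$. Take a $k$-CNF formula with $n$ variables and $O(n^k)$ nonempty clauses. We may assume that $m$ divides $n$. Split the variables into $m$ equal groups, each with $N=2^{n/m}$ assignments.

*Encoding.* For $\tau\in[1/4,1/3]$ consider the unit vector

$$P(\tau)=(X(\tau),Y(\tau))=\Big(\frac{1-\tau^2}{1+\tau^2},\ \frac{2\tau}{1+\tau^2}\Big).$$

Here $X$ ranges over $[4/5,15/17]$ and $Y$ over $[8/17,3/5]$. Direct calculation gives

$$(\tau-\tau')^2\le1-\langle P(\tau),P(\tau')\rangle=\frac{2(\tau-\tau')^2}{(1+\tau^2)(1+\tau'^2)}\le2(\tau-\tau')^2.\tag{5.1}$$

Put

$$J=(2k+1)N-1,\qquad\lambda=\frac1{12J},\qquad\tau_j=\frac14+j\lambda\quad(0\le j\le J),\qquad\varepsilon=\frac{\lambda^2}{200}.$$

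Then $k\lambda^2<1$ and $\varepsilon<10^{-5}$. Divide the indices $j$ into $N$ blocks of $2k+1$ consecutive indices. For each group, label the blocks bijectively by its assignments.

A *probe* consists of a clause, the set $I$ of groups that it meets, and indices $(j_i)_{i\in I}$ whose labels falsify the clause. There are $M=O(n^kN^k)$ probes. Put $\nu=\varepsilon/(k(M+1))$.

*Network.* The root $r$ has the fixed potential $5/2$. For group $i$ there are nodes $v_i$ and $w_i$ with

$$2+(4/5)^2\le\pi_{v_i}\le2+(15/17)^2,\qquad2\le\pi_{w_i}\le3.$$

They form a cycle with pipes $(v_i,r)$ and $(r,w_i)$, both with $\alpha_a=1$, and a compressor $(w_i,v_i)$ with $y\in[0,1]$. These three arcs have the flow range $[0,1]$.

Each probe is a node $t$ with $1\le\pi_t\le2$ that withdraws the amount $\nu(|I|-k\lambda^2)$. For each $i\in I$ it is fed by pipes $(v_i,t)$ and $(w_i,t)$ with

$$\alpha_{(v_i,t)}=(\nu X(\tau_{j_i}))^{-2},\qquad\alpha_{(w_i,t)}=(\nu Y(\tau_{j_i}))^{-2}$$

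and flow range $[\nu/5,2\nu]$. The root supplies the total withdrawal, which is at most $\varepsilon$. All other supplies are zero.

With $g\equiv1$ we have $Q=1$ and $\Pi=3$. The ratio $\sigma_e/U_e$ is at most $1$ on cycle pipes, at most $6$ on nodes and at most $15$ on probe pipes. So $\kappa\le15$.

Write $F_i$ for the flow on $(v_i,r)$, and $\mu_i$ for the total flow from $v_i$ and $w_i$ to probes. Flow conservation gives the flow $F_i+\mu_i$ on $(r,w_i)$. Since probe flows are positive, $0\le\mu_i\le\varepsilon$.

*A satisfying assignment gives an exact solution.* Let $\tau_i^*$ be the middle point of the block that the assignment selects for group $i$, and let $(X_i,Y_i)=P(\tau_i^*)$. Put $\pi_{v_i}=2+X_i^2$ and $F_i=(X_i^2-1/2)^{1/2}<0.53$. For a tentative vector $\mu\in[0,\varepsilon]^m$, put $\pi_{w_i}=5/2-(F_i+\mu_i)^2$. Then

$$1/5\le Y_i^2-2\varepsilon\le\pi_{w_i}-2\le Y_i^2.$$

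As a function of $\pi_t\in[1,2]$, the inflow of a probe is

$$\nu\sum_{i\in I}\Big(X(\tau_{j_i})\sqrt{\pi_{v_i}-\pi_t}+Y(\tau_{j_i})\sqrt{\pi_{w_i}-\pi_t}\Big).$$

This function is strictly decreasing, and at $\pi_t=1$ it is at least $\nu|I|$. The assignment satisfies the clause of the probe, so some $j_i$ lies outside the selected block, and $|\tau_{j_i}-\tau_i^*|\ge k\lambda$. By (5.1), the inflow at $\pi_t=2$ is therefore at most

$$\nu\sum_{i\in I}\langle P(\tau_{j_i}),P(\tau_i^*)\rangle\le\nu(|I|-k\lambda^2).$$

Hence exactly one $\pi_t\in[1,2]$ meets the withdrawal, and it depends continuously on $\mu$. Each probe flow lies between $\frac{8}{17}\nu/\sqrt5>\nu/5$ and $\sqrt2\,\nu$.

The resulting total flows from the groups to the probes form a new vector in $[0,\varepsilon]^m$. By Brouwer's theorem, this continuous map of $[0,\varepsilon]^m$ to itself has a fixed point. At the fixed point, give compressor $i$ the flow $F_i$ plus the probe flow leaving $v_i$, and the control $\pi_{v_i}-\pi_{w_i}\in[0,1]$. All constraints of (2.1) then hold exactly.

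*An $\varepsilon$-solution gives a satisfying assignment.* Define $\tau_i^*\in[1/4,1/3]$ by $\pi_{v_i}=2+X(\tau_i^*)^2$, and let $(X_i,Y_i)=P(\tau_i^*)$. The two cycle pipes have tolerance $\varepsilon$, so

$$\pi_{v_i}+\pi_{w_i}\ge5+F_i^2-(F_i+\mu_i)^2-2\varepsilon\ge5-4\varepsilon.$$

Hence $\pi_{w_i}-2\ge Y_i^2-4\varepsilon$. Choose $j_i$ with $|\tau_{j_i}-\tau_i^*|\le\lambda/2$, and assign to group $i$ the label of $j_i$.

Suppose that this assignment falsifies a clause. Then there is a probe $t$ with the indices $(j_i)_{i\in I}$. Consider one of its pipes $a$. Let $(Z,Z_*)$ be $(X(\tau_{j_i}),X_i)$ if $a$ starts at $v_i$, and $(Y(\tau_{j_i}),Y_i)$ if it starts at $w_i$. The tolerance of $a$ is $4\varepsilon/Z^2\le19\varepsilon$. Since $\pi_t\le2$ and $q_a>0$,

$$\Big(\frac{q_a}{\nu Z}\Big)^2\ge Z_*^2-23\varepsilon,\qquad\text{and hence}\qquad\frac{q_a}{\nu Z}\ge Z_*-\frac{23\varepsilon}{Z_*}\ge Z_*-49\varepsilon.$$

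Summing over the at most $2k$ pipes and using (5.1), the inflow of $t$ is at least

$$\nu\big(|I|-k\lambda^2/2-98k\varepsilon\big)>\nu(|I|-k\lambda^2).$$

This contradicts flow conservation at $t$.

*Running time.* The instance has length $N^kn^{O(1)}$ and is built in that time. Also $\varepsilon^{-1/2}=O(N)$. An algorithm as in the statement would thus decide the formula in time

$$N^{Ck+(1-\eta)m}\,n^{O(1)}\le2^{(1-\eta/2)n}\,n^{O(1)}.$$

This contradicts the choice of $k$. ∎

Theorem 2 applies in particular to any polynomial-time construction of a mixed-binary linear program whose solution distinguishes the two cases. Under SETH, such a construction cannot always use at most $(1-\eta)\frac m2\log_2(1/\varepsilon)+O_m(1)$ binary variables on these instances, since one could enumerate their values.

Finally we show that the tolerance cannot be dropped. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals.

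**Theorem 3.** *Deciding the feasibility of (2.1) is $\exists\mathbb R$-complete when $m$ is part of the input, even for $\gamma\equiv1$, $d=0$ and no operating ranges. Hence, unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time construction yields a rational MILP that is infeasible exactly when (2.1) is.*

*Proof.* Membership is immediate. For hardness we use the $\exists\mathbb R$-complete problem ETR-INV [1]. It asks whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ have a common solution with all variables in $[1/2,2]$.

Absorb the equations $\xi_i=1$ into the ranges. Replace each $\xi_i\xi_j=1$ by a new variable $\xi_l\in[1,4]$ and the two equations

$$\xi_i+\xi_j=\xi_l,\qquad\xi_l^2=\xi_i^2+\xi_j^2+2.$$

Drop the variables that now occur in no equation. Every remaining variable occurs in a sum equation.

Unless stated otherwise, potentials range over $[1,20]$, flows range over $[0,4]$ and pipes have $\alpha_a=1$. Create a root $r$ and a node $v_i$ for each variable. We use three elements.

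- A *free arc* has $\alpha_a=0$, $\beta_a=1$ and $y_a\in[-20,20]$. It does not restrict the potentials.
- A *tie* is a short arc with zero flow. It prescribes a potential difference.
- A *gauge for $\xi_i$* is a pipe between two new nodes whose flow range is the range of $\xi_i$. Its head has potential $1$, and its tail is tied to the potential of $v_i$.

All gauges for $\xi_i$ carry the same flow $\sqrt{\pi_{v_i}-1}$, which represents $\xi_i$.

For $\xi_i+\xi_j=\xi_l$, take a new gauge for each of the three terms. Add free arcs from $r$ to the tails of the first two, from their heads to the tail of the third, and from its head to $r$. Flow conservation is then equivalent to the equation.

For $\xi_l^2=\xi_i^2+\xi_j^2+2$, take a new gauge for $\xi_j$ and a pipe $(w,w')$ between two new nodes. Join them in series by free arcs to a directed cycle through $r$. Add ties that enforce $\pi_w=\pi_{v_l}$ and $\pi_{w'}=\pi_{v_i}+2$. The law of this pipe reads $\xi_j^2=\xi_l^2-\xi_i^2-2$.

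Thus a solution of (2.1) solves the equations. Conversely, a solution of the equations determines flows in $[0,4]$ and, with $\pi_r=1$, potentials in $[1,17]$ that solve (2.1). The network is connected and has polynomial size. The last claim follows because MILP feasibility is in NP. ∎

## 6 Conclusions and Outlook

Under the standing assumptions, a family of polynomial-size MILPs characterizes the infeasibility of the active transmission problem. Their number of binary variables depends on the number of active elements, the tolerance and the ratio $\kappa$, but not on the number of pipes. The leading term is exact under the hypotheses of Proposition 2, and under SETH no algorithm improves the exponent $1/2$ per active element.

We have not determined the best additive term in Theorem 1, and a uniform grid will be too large when $m$ is large. Lemma 1 holds for boxes of any size, so a solver could branch on $\theta$ adaptively and prune coarse boxes early. Whether this is faster in practice than spatial branching on the pipes remains to be tested.
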